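\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ent}{\mathsf H}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}

\title{\vspace{-1.5em}\textbf{The Fourth Condition for Blackwell Dominance\\ in Large Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

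\begin{document}
\maketitle
\vspace{-1.2em}

\begin{abstract}
The moment-generating-function and Kullback--Leibler conditions of Mu,
Pomatto, Strack, and Tamuz do not imply large-sample Blackwell dominance when
there are more than two states. We identify what is missing, for strictly
positive finite experiments with any number of states. Under their conditions,
dominance holds if and only if the source can simulate those target samples
that lie, up to boundedly many observations, on a tied face of the
likelihood-ratio geometry. All remaining obstructions are therefore boundary
obstructions. When the experiments have no event with the same probabilities
in every state, the fourth condition becomes explicit. It consists of a
convex-hull test and of moment inequalities on the faces, in which the
logarithm is replaced by possibly discontinuous homomorphisms such as $p$-adic
valuations. Discontinuity cannot be avoided. For every number of states
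$d\ge3$ we exhibit a continuous family of pairs, all satisfying the original
conditions and the hull test, in which dominance holds exactly when
$\log_2t$ is rational for the parameter $t$.
\end{abstract}

\section{Introduction}

An experiment $P$ Blackwell dominates an experiment $Q$ when one stochastic
kernel $K$ turns the source signal into the target signal in all states:
\begin{equation}
Q_i(y)=\sum_xP_i(x)K(x,y)\qquad\text{for all }i\text{ and }y.
\label{eq:garbling}
\end{equation}
It dominates $Q$ \emph{in large samples} when $P^{\otimes n}$ dominates
$Q^{\otimes n}$ for all sufficiently large $n$.

Mu, Pomatto, Strack, and Tamuz (2021) characterized this order for generic
two-state experiments. For many states they derived three families of
necessary inequalities and conjectured that these suffice. Liu (2026) gave a
three-state pair that satisfies all of them and is not ranked at any sample
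size. That paper leaves two questions open. Which fourth condition is
necessary and sufficient together with the other three? And is every
remaining obstruction a boundary obstruction?

We answer both for finite experiments. Theorem~\ref{thm:main} shows that only
a thin set of target samples has to be simulated, namely those in which all
but boundedly many observations lie on one tied face. The rest of the garbling
then exists in large samples. Theorem~\ref{thm:explicit} removes the unknown
kernel from this condition, provided that the two experiments have no common
event. Theorem~\ref{thm:family} shows that the resulting criterion is
necessarily arithmetic. In particular, further continuous inequalities of the
kind used so far cannot repair the conjecture.

The results are stated in Section~\ref{sec:main}. Their proofs occupy the
appendices.

\subsection*{Relation to earlier work}

The best previous sufficient condition for finite experiments with full
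support is Theorem~19 of Farooq, Fritz, Haapasalo, and Tomamichel (2024). It
adds strict inequalities for all tropical divergences, which in our terms
means that no face is tied. Verhagen, Tomamichel, and Haapasalo (2024) treat
unequal supports, and Haapasalo (2026) treats bounded experiments on general
signal spaces. The latter retains the strict tropical hypothesis. The
counterexamples of Balsubramani (2026, Appendix~D), which fails at odd sample
sizes, and of Liu (2026) show that this hypothesis cannot simply be deleted.
Our theorems characterize dominance when it fails. They contain the theorem of
Farooq et al.\ as the case without ties, and their proofs do not use it.

Several ideas are borrowed. The forcing argument in
Appendix~\ref{app:explicit} extends Liu's equality-face lemma. The use of pure
states on an order ideal in Appendix~\ref{app:positivity} comes from Effros,
Handelman, and Shen (1980), Handelman (1985), and Burgdorf, Scheiderer, and
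Schweighofer (2012). Recursion over faces also appears in Handelman's (1986)
criterion for eventual positivity of polynomials.
Lemma~\ref{lem:eigen} is a version of the classification of monotones in
Farooq et al., and Lemma~\ref{lem:fill} adapts the near-identity argument of
their Lemma~12.

\section{Experiments and decision values}

The state space is $I=\{0,\ldots,d-1\}$ with $d\ge2$. All experiments have
finitely many signals and strictly positive probabilities. Let
$G=(0,\infty)^I$, a group under coordinatewise multiplication with unit
$\one$. A source signal $x\in X$ has likelihood vector $p_x=(P_i(x))_i\in G$,
and a target signal $y\in Y$ has likelihood vector $q_y$. For words
$x\in X^n$ and $y\in Y^n$, the vectors $p_x$ and $q_y$ are the products over
their letters. We call these vectors \emph{source words} and \emph{target
words}. A \emph{mixed word} of length $n$ is a product of $n$ one-period
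vectors taken from either experiment.

Let $\cA$ be the real algebra spanned by symbols $[z]$, $z\in G$, with
$[tz]=t[z]$ for $t>0$ and $[z][z']=[zz']$. It has one basis element for each
ray of $G$, and supports are sets of rays. Let $\cA_+$ be the set of
nonnegative combinations, and let $\cone(a)$ be the convex cone generated by
the support of $a$. The map $\|[z]\|=z$ extends to an algebra homomorphism
$\cA\to\R^I$. Experiments correspond to elements $a\in\cA_+$ with $\|a\|=\one$.
We write
\[
P=\sum_x[p_x],\qquad Q=\sum_y[q_y],\qquad D_n=P^n-Q^n,
\]
so that $P^n$ is the product experiment $P^{\otimes n}$.

Every positively homogeneous function on $G$ extends linearly to $\cA$. A
\emph{value function} $\phi$ is a maximum of finitely many linear forms, one
for each action in a decision problem. Then $\phi(P)$ is the value of the
problem under $P$. We call $\phi$ \emph{normalized} if one of its forms is
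zero. Write $a\succeq b$ if $\phi(a)\ge\phi(b)$ for all value functions. By
Blackwell (1953), this is the order \eqref{eq:garbling} on experiments. It is
preserved under multiplication by elements of $\cA_+$. Every convex
positively homogeneous function on $G$ is monotone for it, since such a
function agrees with a value function on any finite set. For nonzero
$a\in\cA_+$ put
\[
\sigma(a)=a-[\|a\|]\succeq0 .
\]

\begin{lemma}[Finite duality]\label{lem:dual}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The restrictions of the value functions to a finite set form a finitely
generated cone, and so do those of the normalized value functions. Hence,
within either class, if $\phi(u)\ge0$ always and $\phi(u)=0$ implies
$\phi(b)\ge0$, then there is $C>0$ with $\phi(b+Cu)\ge0$ for all $\phi$.
\item Let $a\in\cA_+$ and let $(z_y)$ be a finite family in $G$. If
$\phi(a)\ge\sum_y\phi(z_y)$ for all normalized $\phi$, then
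$a=R+\sum_ya_y$ with $R,a_y\in\cA_+$ and $\|a_y\|=z_y$.
\item We have $\phi(\sigma(a))=0$ if and only if $\phi$ agrees with one of its
forms on $\cone(a)$. If $\|b\|=0$ and $\supp b\subset\cone(a)$, then
$b\preceq C\sigma(a)$ for some $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The restrictions are the vectors $(\ell_z(z))_z$, where the linear forms
$\ell_z$ satisfy $\ell_z(z)\ge\ell_{z'}(z)$, and also $\ell_z(z)\ge0$ in the
normalized case. This is a projection of a polyhedral cone. The second claim
is checked on generators.

(ii) The attainable families $(\|a_y\|)_y$ form a compact convex set. Its
support function at $(\ell_y)_y$ is $\phi(a)$ with
$\phi=\max(0,\max_y\ell_y)$, and $\sum_y\ell_y(z_y)\le\sum_y\phi(z_y)$.

(iii) If the form $\ell$ is maximal at $\|a\|$, then
$\phi(\sigma(a))=(\phi-\ell)(a)$, and $\phi-\ell$ is nonnegative and convex.
This gives the first claim. The second follows from (i).
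\end{proof}

\section{The many-state MGF conditions}

For a state $i$ and $t\in\R^{I\setminus\{i\}}$ let
$M_P^i(t)=\sum_xP_i(x)\prod_{j\ne i}(P_i(x)/P_j(x))^{t_j}$. The conditions of
Mu et al.\ are that, for every $i$,
\begin{align}
M_P^i(t)&>M_Q^i(t)&&\text{for }t\ge0,\ t\ne0,\tag{C1}\\
M_P^i(-t)&<M_Q^i(-t)&&\text{for }t\ge0,\ 0<\textstyle\sum_jt_j<1,\tag{C2}\\
\KL(P_i\|P_j)&>\KL(Q_i\|Q_j)&&\text{for }j\ne i.\tag{C3}
\end{align}

A \emph{direction} based at $i$ is a function
\[
\beta(z)=\sum_{j\ne i}w_j\log\frac{z_i}{z_j},\qquad w_j\ge0,\quad\sum_{j\ne i}w_j=1.
\]
The set $\cB$ of all directions is compact. For $\beta$ based at $i$ define
\[
g_{\beta,s}(z)=z_i\,\frac{e^{s\beta(z)}-1}{s}\quad(s>-1,\ s\ne0),\qquad
g_{\beta,0}(z)=z_i\,\beta(z).
\]
These functions are convex and positively homogeneous. Conditions (C1)--(C3)
say exactly that $g_{\beta,s}(P-Q)>0$ for all $\beta$ and $s>-1$. Direct
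substitution gives
\begin{equation}
g_{\beta,s}([z]b)=z_ie^{s\beta(z)}g_{\beta,s}(b)\qquad\text{whenever }\|b\|=0.
\label{eq:eigen}
\end{equation}
In particular $g_{\beta,s}(D_n)$ has the sign of $g_{\beta,s}(P-Q)$.

Call the pair $(P,Q)$ \emph{separated} if, for all $i\ne j$, the law of
$P_i/P_j$ under $P_i$ differs from the law of $Q_i/Q_j$ under $Q_i$. Pairwise
genericity, the hypothesis of Mu et al., requires these laws to have different
maxima and different minima. Generic pairs are therefore separated, and the
following is a small extension of their necessity result.

\begin{proposition}[Necessity of the three conditions]\label{prop:nec}
If $(P,Q)$ is separated and $P^n\succeq Q^n$ for some $n\ge1$, then
\textup{(C1)--(C3)} hold.
\end{proposition}

\begin{proof}
For nonzero $a\in\cA_+$ we claim that
\begin{equation}
g_{\beta,s}(\sigma(a))>0\quad\text{unless $z_i/z_j$ is constant on $\supp a$ for every $j$ with $w_j>0$.}
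\label{eq:jensen}
\end{equation}
By \eqref{eq:eigen} we may assume that $a$ is an experiment $R$. For $s\ge0$
we have $g_{\beta,s}(R)\ge\sum_jw_j\KL(R_i\|R_j)$. For $s<0$ the claim is the
equality case of the weighted arithmetic-geometric mean inequality.

A garbling gives $D_n=\sum_y\sigma(a_y)$ with $a_y=\sum_xK(x,y)[p_x]$. If
$g_{\beta,s}(P-Q)\le0$, then by \eqref{eq:jensen} the garbling preserves some
ratio $z_i/z_j$. The two log-likelihood ratios then have equal $n$-fold
convolutions. Taking $n$th roots of their MGFs contradicts separation.
\end{proof}

For a finite set $S\subset G$ put $h_S(\beta)=\max_{z\in S}\beta(z)$, and let
$h(\beta)=\max_{x\in X}\beta(p_x)$. Letting $s\to\infty$ in (C1) gives
$\beta(q_y)\le h(\beta)$ for all $y\in Y$. The \emph{tied face} in direction
$\beta$ is the possibly empty set
\[
Y_\beta=\{y\in Y:\beta(q_y)=h(\beta)\}.
\]
Condition (C3) gives
$0\le\sum_yQ_i(y)\beta(q_y)<\sum_xP_i(x)\beta(p_x)\le h(\beta)$. Hence
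\begin{equation}
h(\beta)>0\quad\text{and}\quad Y_\beta\ne Y\qquad\text{for every }\beta.
\label{eq:proper}
\end{equation}

\section{Main theorems and repair of the conjecture}\label{sec:main}

Let $B_{n,L}$ be the set of $y\in Y^n$ that have, for some $\beta$, at most
$L$ letters outside $Y_\beta$. The fourth condition concerns these samples
only.

\begin{itemize}[leftmargin=3.2em,topsep=4pt]
\item[(C4)] For every $L$ and all sufficiently large $n$ there is a matrix
$K\ge0$ on $X^n\times B_{n,L}$, with row sums at most one, such that
$\sum_xK(x,y)p_x=q_y$ for all $y\in B_{n,L}$.
\end{itemize}

\begin{theorem}[All obstructions are boundary obstructions]\label{thm:main}
Let $P$ and $Q$ satisfy \textup{(C1)--(C3)}. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $P$ dominates $Q$ in large samples.
\item Condition \textup{(C4)} holds.
\item For every $k\ge1$ and all sufficiently large $n$, we have
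$\phi(P^n)\ge\phi(Q^n)$ in every decision problem in which $n-k$ source
observations are worthless, that is, $\phi(P^{n-k})=\phi(\one)$.
\end{enumerate}
Consequently, a separated pair, and in particular a pairwise generic pair, is
ranked in large samples if and only if \textup{(C1)--(C4)} hold.
\end{theorem}

\begin{proof}
Restricting a garbling to $B_{n,L}$ shows that (a) implies (b).
Lemma~\ref{lem:bc} shows that (b) implies (c). Appendices~\ref{app:reserve}
and~\ref{app:positivity} show that (c) implies (a). The last sentence follows
from Proposition~\ref{prop:nec}.
\end{proof}

\begin{remark}[The residual coupling]
By \eqref{eq:proper}, the set $B_{n,L}$ has exponentially small probability
in every state. It is empty for $n>L$ when all tied faces are empty. Thus
\textup{(C4)} does not contain the Blackwell conclusion. In Liu's
boundary-coupling theorem one must supply the boundary columns and then solve
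a residual coupling problem. Theorem~\ref{thm:main} says that, once the
boundary is thickened by boundedly many letters, the second requirement can be
dropped in large samples.
\end{remark}

We next make the fourth condition explicit. Its first half involves only the
likelihood ratios of the signals.

\begin{itemize}[leftmargin=3.2em,topsep=4pt,itemsep=4pt]
\item[(C4a)] For all $y,y'\in Y$ and all sufficiently large $n$,
$q_y^{\,n-1}q_{y'}\in\cone(P^n)$.
\end{itemize}

\smallskip
That is, the posterior after $n-1$ copies of $y$ and one copy of $y'$ lies in
the convex hull of the source posteriors. This is the barycentric condition
of Liu's simplex theorem, without affine independence.

The second half restricts (C1) to faces and allows more exponents. Let $\pi$
be a partition of $I$, and write $j\sim k$ when $j$ and $k$ share a block. An
\emph{$i$-score} for $\pi$ is a function
\begin{equation}
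\theta(z)=\sum_{j\ne i}t_j\log\frac{z_i}{z_j}
+\sum_{j\sim k}\xi_{jk}\!\left(\frac{z_j}{z_k}\right),
\label{eq:score}
\end{equation}
where $t_j\ge0$ and each $\xi_{jk}:(0,\infty)\to\R$ satisfies
$\xi_{jk}(ab)=\xi_{jk}(a)+\xi_{jk}(b)$. No continuity is required.

\emph{Strata} are triples $(X',Y',\pi)$ defined recursively. The first is
$(X,Y,\text{singletons})$. Given a stratum and an $i$-score $\theta$ for its
partition, let $m=\max_{x\in X'}\theta(p_x)$ and
\[
X''=\{x\in X':\theta(p_x)=m\},\qquad Y''=\{y\in Y':\theta(q_y)=m\}.
\]
Form $\pi'$ by merging the block of $i$ with the blocks of all $j$ for which
$t_j>0$. If $Y''\ne\emptyset$, then $(X'',Y'',\pi')$ is a stratum. All strata
other than the first are \emph{boundary strata}. There are finitely many.
Every nonempty $Y_\beta$ is the target set of one, and the target set of each
lies in some $Y_\beta$.

\begin{itemize}[leftmargin=3.2em,topsep=4pt]
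\item[(C4b)] For every boundary stratum $(X',Y',\pi)$, every state $i$, and
every $i$-score $\theta$ for $\pi$,
\begin{equation}
\sum_{x\in X'}P_i(x)e^{\theta(p_x)}>\sum_{y\in Y'}Q_i(y)e^{\theta(q_y)}.
\label{eq:faceMGF}
\end{equation}
\end{itemize}

A \emph{common event} is a pair of sets $X'\subset X$ and
$\emptyset\ne Y'\subsetneq Y$ such that $P_i(X')=Q_i(Y')$ in every state.

\begin{theorem}[Explicit fourth condition]\label{thm:explicit}
Let $P$ and $Q$ satisfy \textup{(C1)--(C3)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \textup{(C4a)} and \textup{(C4b)} hold, then $P$ dominates $Q$ in
large samples.
\item Large-sample dominance implies \textup{(C4a)}. Dominance at a single
sample size implies \eqref{eq:faceMGF} with weak inequality, and with strict
inequality if there is no common event.
\end{enumerate}
Consequently, a separated pair with no common event is ranked in large samples
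if and only if \textup{(C1)--(C3)}, \textup{(C4a)}, and \textup{(C4b)} hold.
\end{theorem}

The proof is in Appendix~\ref{app:explicit}.

\begin{remark}[Three states]
For a pairwise generic three-state pair, a direction with nonempty tied face
has two positive weights. Every boundary stratum then has a single block, and
the scores are all homomorphisms of the likelihood-ratio vector. In Liu's
example one boundary stratum consists of both source signals, with
$z_1/z_0=2/5$ and $8/5$, and one target signal, with $z_1/z_0=6/5$ and
state-$0$ probability $1/2$. Take $\theta(z)=\lambda\,\xi(z_1/z_0)$, where
$\xi$ extends the $3$-adic valuation. Then \eqref{eq:faceMGF} reads
$1>e^\lambda/2$, which fails even weakly for large $\lambda$. This recovers
non-domination at every sample size.
\end{remark}

The simplex theorem says that hull inclusion implies dominance when the source
has $d$ affinely independent signals. One more signal changes the picture
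completely.

\begin{theorem}[Dominance exactly at rational exponents]\label{thm:family}
For every $d\ge3$ there is a continuous family of pairs $(P^{(t)},Q^{(t)})$,
$t\in[2,3]$, with $d$ states, $d+1$ source signals, and two target signals,
with the following properties. Every pair is pairwise generic and satisfies
\textup{(C1)--(C3)}. At every sample size, all target posteriors lie in the
convex hull of the source posteriors. If $\log_2t$ is rational, then $P^{(t)}$
dominates $Q^{(t)}$ in large samples. If $\log_2t$ is irrational, then
dominance fails at every sample size $n\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:family}.

\begin{corollary}[No continuous repair]\label{cor:norepair}
Let $d\ge3$. Consider a condition made of any family of weak inequalities
between continuous functions of $(P,Q)$, together with strict inequalities
between jointly continuous functions of $(P,Q)$ and a parameter in a
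$\sigma$-compact space. No such condition characterizes large-sample dominance
among the pairwise generic pairs that satisfy \textup{(C1)--(C3)} and
\textup{(C4a)}.
\end{corollary}

\begin{proof}
Such a condition holds on a $G_\delta$ set of parameters $t\in[2,3]$. By
Baire's theorem, a countable dense subset of $[2,3]$ is not $G_\delta$.
\end{proof}

\appendix

\section{Boundary couplings leave a reserve}\label{app:reserve}

In this appendix and the next we assume (C1)--(C3). We show here that the weak
inequalities in Theorem~\ref{thm:main}(c) have slack, and that the slack
reaches to within a fixed distance of the boundary.

\subsection*{Depth}

\begin{lemma}[Filling]\label{lem:fill}
For each finite nonempty $S\subset G$ there is $\kappa$ with the following
property. If $n\ge1$ and $\beta(z)\le nh_S(\beta)-\kappa$ for all $\beta$, then
$z$ is interior to the cone generated by the $n$-fold products of elements of
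$S$.
\end{lemma}

\begin{proof}
Fix $i$. The minimax theorem gives a distribution $\rho$ on $S$ such that
$v=\prod_{a\in S}a^{n\rho_a}/z$ satisfies $\log(v_i/v_j)\ge\kappa$ for all
$j\ne i$. Round $n\rho$ to an integer vector with sum $n$. This gives an
$n$-fold product $zv^{(i)}$ with $v^{(i)}_j/v^{(i)}_i\le e^{C-\kappa}$ for
$j\ne i$, where $C$ depends only on $S$. For large $\kappa$ the matrix with
columns $v^{(i)}/v^{(i)}_i$ is close to the identity. Its columns then form a
basis in which $\one$ has positive coordinates.
\end{proof}

Define the set of points of depth at least $L$ by
\[
Z_{n,L}=\{z\in G:\beta(z)\le nh(\beta)-L\text{ for all }\beta\}.
\]
We use four facts.
\begin{enumerate}[label=(Z\arabic*),leftmargin=3em,topsep=4pt]
\item $Z_{n,L}Z_{n',L'}\subset Z_{n+n',L+L'}$, and mixed words of length $n$
lie in $Z_{n,0}$.
\item If $k\min h\ge L$, then mixed words of length at most $n-k$ lie in
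$Z_{n,L}$.
\item Given $z\in G$ and $r\ge0$, there is $L$ such that $Z_{n,L}$ is interior
to $\cone([z]P^{n-r})$ for all $n>r$.
\item Let $q_*=\prod_{y\in Y}q_y$. For each $L$ there is $j$ with
$q_*^j\in Z_{j|Y|,L}$.
\end{enumerate}
\smallskip
The first is immediate and the third is Lemma~\ref{lem:fill}. The other two
follow from \eqref{eq:proper} and compactness of $\cB$.

\begin{lemma}[Boundary decision problems]\label{lem:bc}
In Theorem~\ref{thm:main}, \textup{(b)} implies \textup{(c)}, and \textup{(c)}
implies the following.
\begin{itemize}[leftmargin=3em]
\item[\textup{(c$'$)}] For every $L$ and all sufficiently large $n$,
$\phi(D_n)\ge0$ for all normalized $\phi$ that vanish on $Z_{n,L}$.
\end{itemize}
\end{lemma}

\begin{proof}
There is $c_0>0$ such that each set $\{y:h(\beta)-\beta(q_y)<c_0\}$ lies in
some tied face. Otherwise a fixed subset of $Y$, contained in no tied face,
would occur along a sequence with $c_0\to0$, and a limit direction would give
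a contradiction. Hence target words outside $B_{n,L}$ lie in $Z_{n,c_0L}$.

Assume (b) and let $\phi(P^{n-k})=\phi(\one)$. After subtracting a linear
form, $\phi$ is normalized and vanishes on $\cone(P^{n-k})$. By (Z3) it
vanishes on all target words outside $B_{n,L}$, for some $L$ depending only on
$k$. For large $n$, (C4) gives
\[
\phi(Q^n)=\sum_{y\in B_{n,L}}\phi(q_y)\le\sum_{x,y}K(x,y)\phi(p_x)\le\phi(P^n).
\]
This is (c). Finally, a normalized $\phi$ that vanishes on $Z_{n,L}$ has
$\phi(P^{n-k})=0=\phi(\one)$ when $k\min h\ge L$, by (Z2). So (c) implies
(c$'$).
\end{proof}

\subsection*{Propagation of zeros}

From now on assume (c$'$). Let $S\subset S'$ be nonempty sets of mixed words
of length $r$. Say that $(S,S')$ \emph{propagates} if the following holds.
Whenever a normalized $\phi$ vanishes on $S$ and satisfies
\begin{equation}
\phi\bigl([\gamma](P-Q)\bigr)=0\qquad\text{for all mixed words $\gamma$ of length }r-1,
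\label{eq:recurrence}
\end{equation}
it vanishes on $S'$. If $(S_1,S_1')$ and $(S_2,S_2')$ propagate, then so does
$(S_1S_2,S_1'S_2')$. To see this, apply the first property to
$\phi(\gamma\,\cdot)$ for $\gamma\in S_2$, and then the second to
$\phi(\gamma\,\cdot)$ for $\gamma\in S_1'$.

\begin{lemma}[A propagating pair]\label{lem:prop}
There is a propagating pair $(S,S')$ such that $S'$ contains a source word
$p_*$, and $(p_x/v)S\subset\cone(S')$ for every $x\in X$ and every mixed word
$v$ of length one.
\end{lemma}

\begin{proof}
Let $\Delta$ be the maximum of $h(\beta)-\beta(v)$ over all directions and all
mixed words $v$ of length one. Fix $L_1>\Delta$ and choose $j$ with
$q_*^j\in Z_{j|Y|,L_1}$. For $m>j|Y|$ let $E=[q_*^j]P^{m-j|Y|}$. It is
supported on mixed words in $Z_{m,L_1}$. By (Z3) its cone contains $Z_{m,L_2}$
for some $L_2$ independent of $m$. Fix $m$ so large that (c$'$) applies at
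depth $L_2$. Lemma~\ref{lem:dual}(i) and (ii) give
\begin{equation}
P^m+CE=R+\sum_{y\in Y^m}a_y,\qquad R,a_y\in\cA_+,\quad\|a_y\|=q_y.
\label{eq:cells}
\end{equation}
Equivalently, $D_m+CE=R+\sum_y\sigma(a_y)$. The elements $R$ and $a_y$ are
supported on mixed words of length $m$.

Fix $\beta$, based at $i$, and put $\delta(z)=mh(\beta)-\beta(z)$. For
$t\le L_1$ define
\[
S_t=\supp E\cup\{q_y:\delta(q_y)\ge t\},\qquad
S_t'=S_t\cup\supp R\cup\bigcup_{\delta(q_y)\ge t}\supp a_y .
\]
This pair propagates. Indeed, \eqref{eq:recurrence} gives $\phi(D_m)=0$. If
also $\phi(E)=0$, then the nonnegative terms $\phi(R)$ and
$\phi(\sigma(a_y))$ all vanish.

The set $S_t'$ contains a source word. Let $Y_0$ be the set of $y\in Y^m$ with
$q_y\in Z_{m,L_1}$, which is nonempty by the choice of $j$. If
$R+\sum_{y\in Y_0}a_y$ had no source word in its support, then
\eqref{eq:cells} would give $\sum_{y\notin Y_0}a_y-P^m\in\cA_+$. This would
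imply $\sum_{y\notin Y_0}q_y\ge\one$, which is false.

We claim that, for some $t\le L_1$, the set $S_t'$ contains a point with
$\delta<t$. Suppose not. Then $\delta\ge L_1$ on $\supp R$, and
$\delta\ge\min(L_1,\delta(q_y))$ on $\supp a_y$. Put
$f_s(z)=z_ie^{s\beta(z)}$ for $s>0$. If $\delta(q_y)\le L_1$, then
$f_s(a_y)\le f_s(q_y)$. Therefore
\[
f_s(D_m)\le f_s(R)+\sum_{\delta(q_y)>L_1}f_s(a_y)
=O\bigl(e^{s(mh(\beta)-L_1)}\bigr)\qquad(s\to\infty).
\]
On the other hand, (C1) makes $f_s(P-Q)$ a positive exponential sum in $s$,
and all its exponents are at least $h(\beta)-\Delta$. So for some $c_1>0$ and
all large $s$,
\[
f_s(D_m)\ge f_s(P)^{m-1}f_s(P-Q)\ge c_1e^{s(mh(\beta)-\Delta)}.
\]
This contradicts $L_1>\Delta$ and proves the claim.

Since $\delta\ge t$ on $S_t$, each direction has a propagating pair with
$h_{S_t'}>h_{S_t}$ in a neighborhood of that direction. Multiply the pairs
belonging to a finite subcover of $\cB$. The product $(S,S')$ propagates,
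$S'$ contains a source word, and $h_{S'}>h_S$ on all of $\cB$. By
Lemma~\ref{lem:fill} applied to $S'$, a sufficiently high power of this pair
has the required inclusion.
\end{proof}

Fix this pair, its word length $r$, and the source word $p_*$. None of them
depends on the depth $L$ in the next lemma.

\begin{lemma}[Strictness]\label{lem:strict}
For every $L$ and all sufficiently large $n$, every normalized $\phi$ that
vanishes on $Z_{n,L}$ and has $\phi(D_n)=0$ satisfies
$\phi([p_*]P^{n-r})=0$.
\end{lemma}

\begin{proof}
Choose $m$ such that (c$'$) holds at depth $L$ for all sizes $j\ge m$. If
$\gamma$ is a mixed word of length $n-j$, then $\phi(\gamma\,\cdot)$ vanishes
on $Z_{j,L}$ by (Z1). Hence $\phi([\gamma]D_j)\ge0$ for $j\ge m$. For
$s+t+j=n$ we have the identity
\[
D_n=P^{s+j}D_t+P^sQ^tD_j+Q^{t+j}D_s .
\]
Suppose that $s,j\ge m$, and that $t=0$ or $t\ge m$. Then $\phi$ is
nonnegative on each term. Since $\phi(D_n)=0$, it follows that
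\begin{equation}
\phi([\gamma]D_j)=0\quad\text{for every $\gamma$ with $s$ source letters and $t$ target letters.}
\label{eq:null}
\end{equation}

For $l\le n-3m$ define the normalized value function
\[
\Phi_l(z)=\phi\bigl([z]P^{n-l-2m}Q^{2m}\bigr).
\]
Then $\Phi_{l-1}(z)=\sum_{x\in X}\Phi_l(zp_x)$. Because
$Q^m(P-Q)=D_{m+1}-PD_m$, equation \eqref{eq:null} gives
$\Phi_l([\gamma](P-Q))=0$ for all mixed words $\gamma$ of length $l-1$.

By (Z4) there is a target word $v_1\cdots v_k\in Z_{k,L}$. Assume
$n\ge k+r+3m$. We prove by downward induction on $l\le k$ that $\Phi_{l+r}$
vanishes on $v_1\cdots v_lS$. For $l=k$ this follows from (Z1). Suppose it
holds for some $l\ge1$. The function $z\mapsto\Phi_{l+r}(v_1\cdots v_lz)$
satisfies \eqref{eq:recurrence} and vanishes on $S$. It therefore vanishes on
$\cone(S')$, which contains $(p_x/v_l)S$ for each $x\in X$. Summing over $x$
shows that $\Phi_{l-1+r}$ vanishes on $v_1\cdots v_{l-1}S$.

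Thus $\Phi_r$ vanishes on $S$, and hence on $S'$. In particular
$\phi([p_*]P^{n-r-2m}Q^{2m})=0$. Now \eqref{eq:null} with $t=0$ and $j=2m$
allows us to replace $Q^{2m}$ by $P^{2m}$.
\end{proof}

\begin{proposition}[Reserve]\label{prop:reserve}
For every $k\ge1$ and all sufficiently large $n$ there are $C,\varepsilon>0$
such that
\[
D_n+C\sigma(P^{n-k})\succeq\varepsilon\,\sigma([p_*]P^{n-r}).
\]
\end{proposition}

\begin{proof}
Suppose $\phi(\sigma(P^{n-k}))=0$. After subtracting a linear form, $\phi$ is
normalized and vanishes on $\cone(P^{n-k})$. By (Z3) it vanishes on $Z_{n,L}$
for some $L$ depending only on $k$. For large $n$, (c$'$) gives
$\phi(D_n)\ge0$. By Lemma~\ref{lem:strict}, equality forces
$\phi(\sigma([p_*]P^{n-r}))=0$. Now consider the finitely many generators from
Lemma~\ref{lem:dual}(i). Choose $\varepsilon$ for those that vanish at
$\sigma(P^{n-k})$, and then choose $C$ for the others.
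\end{proof}

\section{From the reserve to a garbling}\label{app:positivity}

Let $e_i$ be the unit vectors of $\R^I$ and put
\[
U=[\one]+P+Q+\sum_{i\in I}\bigl([\one+e_i]+[\one+2e_i]\bigr).
\]
Let $\Gamma\subset G$ be the group generated by all vectors on the rays of
$\supp U$. It is dense, because it contains every vector with coordinates of
the form $2^a3^b$, $a,b\in\mathbb Z$. Let $\cA_\Gamma$ be the subalgebra
supported on $\Gamma$, and let $\cM=\{b\in\cA_\Gamma:\|b\|=0\}$.

\begin{lemma}[Positive eigenfunctionals]\label{lem:eigen}
Let $\omega\ne0$ be a linear functional on $\cM$ with $\omega(b)\ge0$ whenever
$b\succeq0$. Suppose that $\omega([\gamma]b)=\chi(\gamma)\omega(b)$ for a
homomorphism $\chi:\Gamma\to(0,\infty)$. Then $\omega$ is a positive multiple
of some $g_{\beta,s}$ with $s>-1$.
\end{lemma}

\begin{proof}
Necessarily $\chi(t\one)=t$, so $\chi$ extends to an algebra homomorphism on
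$\cA_\Gamma$. For $b,b'\in\cM$ we have
$\chi(b)\omega(b')=\omega(bb')=\chi(b')\omega(b)$. If $\chi$ does not vanish
on $\cM$, then $\omega$ is the restriction of $g=\lambda\chi$ for some
$\lambda\ne0$.

Otherwise $\chi$ factors through $\cA_\Gamma/\cM=\R^I$, so $\chi(z)=z_i$ for
some $i$. Choose $b_0\in\cA_\Gamma$ with $\|b_0\|=e_i$, and put
$g(z)=\omega\bigl(b_0([z]-z_i[\one])\bigr)$. Then $g=\omega$ on $\cM$ and
$g(zz')=z_ig(z')+z_i'g(z)$. Hence $g(z)=z_i\theta(z)$ for a homomorphism
$\theta:\Gamma\to\R$ that vanishes on multiples of $\one$.

In both cases $g(z)\le\sum_jt_jg(z^{(j)})$ whenever $z=\sum_jt_jz^{(j)}$ with
$t_j\ge0$ and all points in $\Gamma$. Take a basis $(z^{(j)})$ in $\Gamma$
whose cone has $\one$ in its interior. Expanding $z$ in this basis bounds $g$
above near $\one$. Expanding $\one-z/2$ bounds it below. So the homomorphism
$\log\chi$, or $\theta$, is bounded above near $\one$, and by inversion also
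below. It is therefore the restriction of a linear function of $\log z$. By
density, the continuous extension of $g$ to $G$ is convex.

In the first case $g(z)=\lambda\prod_jz_j^{\alpha_j}$ with $\sum_j\alpha_j=1$,
and $\alpha$ is not a unit vector. The Hessian at $\one$ has diagonal entries
$\lambda\alpha_j(\alpha_j-1)$ and principal $2\times2$ minors
$\lambda^2\alpha_j\alpha_k(1-\alpha_j-\alpha_k)$. If $\lambda<0$, all
$\alpha_j$ lie in $[0,1)$, which gives $-1<s<0$. If $\lambda>0$, exactly one
$\alpha_j$ is positive, which gives $s>0$. In the second case
$g(z)=z_i\sum_{j\ne i}t_j\log(z_i/z_j)$. Convexity in $z_j$ gives $t_j\ge0$,
which is the case $s=0$.
\end{proof}

Let $\cN\subset G$ be a finite set that contains $\one$ and is closed under
inversion. Call $H\in\cA_+\cap\cA_\Gamma$ \emph{admissible} if its support
contains that of $U$ and is connected by steps in $\cN$. The latter means that
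any two of its rays are joined by a chain of its rays whose consecutive ratios
lie, up to scalars, in $\cN$.

\begin{proposition}[Positivity criterion]\label{prop:pos}
Let $A,E\in\cA_+\cap\cA_\Gamma$ be nonzero. Suppose that $\cone(A)$ has
nonempty interior and contains $\cN\cdot\supp E$. Let $u\in\cM$ satisfy
$u\succeq\varepsilon\sigma(A)$ with $\varepsilon>0$, and let $c=u-\sigma(E)$.
If $g_{\beta,s}(c)>0$ for all $\beta$ and $s>-1$, then for every admissible
$H$ there are $N$ and $\delta\in(0,1)$ with $H^N(c-\delta u)\succeq0$.
\end{proposition}

\begin{proof}
The algebra $\cA_\Gamma$ is the group algebra of a torsion-free abelian group,
so it is an integral domain. On the fractions $b/H^n$ with $b\in\cM$, declare
$b/H^n\ge_H0$ if $H^Nb\succeq0$ for some $N$. Let $\cI$ be the space of
fractions $f$ with $-Cu\le_Hf\le_HCu$ for some $C$. By
Lemma~\ref{lem:dual}(iii),
\begin{equation}
0\preceq[\nu]\sigma(E)\preceq Cu\qquad\text{for all }\nu\in\cN
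\label{eq:step}
\end{equation}
and some $C$. In particular $\sigma(E)$ and $c$ belong to $\cI$.

A \emph{state} is a linear functional $\omega$ on $\cI$ that is nonnegative on
elements $f\ge_H0$ and has $\omega(u)=1$. The states form a convex set that is
compact under pointwise convergence. It is nonempty, because $g_{\beta,s}$
extends to fractions by \eqref{eq:eigen} and is positive at $u$. The
Hahn--Banach theorem, applied to the sublinear functional
$f\mapsto\inf\{t:tu\ge_Hf\}$, gives
\[
\sup\{\delta:c\ge_H\delta u\}=\min_\omega\omega(c).
\]
The minimum is attained at an extreme state $\omega$. It suffices to prove
that $\omega(c)>0$.

Write $H=\sum_{v\in V}[v]$ with one vector on each ray, and let
$\Lambda_vf=[v]f/H$. These operators are positive, commute, and sum to the
identity, so they preserve $\cI$. Put $\lambda_v=\omega(\Lambda_vu)\ge0$. Then
$\sum_v\lambda_v=1$. If $\lambda_v=0$, then $\omega\circ\Lambda_v=0$ by the
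definition of $\cI$. Otherwise $\omega\circ\Lambda_v/\lambda_v$ is a state.
Since $\omega=\sum_v\omega\circ\Lambda_v$ is extreme, we obtain
$\omega\circ\Lambda_v=\lambda_v\omega$ for every $v$.

\emph{Case 1: some $\lambda_v$ vanishes.} By connectedness there are
$v,v'\in V$ with $\lambda_v=0<\lambda_{v'}$ and $v'/v$ proportional to an
element of $\cN$. By \eqref{eq:step},
$0\le_H\Lambda_{v'}\sigma(E)\le_HC'\Lambda_vu$ for some $C'$. Hence
$\omega(\sigma(E))=0$ and $\omega(c)=1$.

\emph{Case 2: all $\lambda_v$ are positive.} Let $\cI'$ be the space of
fractions $f$ such that $\Lambda^\mu f\in\cI$ for some monomial $\Lambda^\mu$
in the operators. The formula $\omega(f)=\omega(\Lambda^\mu f)/\lambda^\mu$
extends $\omega$ unambiguously to a positive functional on $\cI'$.

The rays of $V$ generate $\Gamma$ and include the ray of $\one$. So for each
$\gamma\in\Gamma$ there are monomials of equal degree, and a scalar $t>0$,
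such that $\Lambda^\mu([\gamma]f)=t\Lambda^{\mu'}f$ for all $f$. Thus $\cI'$
is stable under multiplication by $[\gamma]$, and
$\omega([\gamma]f)=\chi(\gamma)\omega(f)$ with $\chi(\gamma)>0$. Taking $f=u$
shows that $\chi$ is a well-defined homomorphism.

We check that $\cM\subset\cI'$. Let $b\in\cM$. By density, finitely many open
cones $\gamma\operatorname{int}\cone(A)$, with $\gamma$ in a set
$F\subset\Gamma$, cover the convex hull of representatives of $\supp b$. A
value function that vanishes at $\sum_{\gamma\in F}[\gamma]\sigma(A)$ is linear
on each of these cones. By connectedness it equals a single linear form on
that hull, so it vanishes at $b$. Lemma~\ref{lem:dual}(i) now gives
$\pm b\preceq C\sum_{\gamma\in F}[\gamma]u$. Hence $b\in\cI'$.

By Lemma~\ref{lem:eigen}, $\omega$ is a positive multiple of some
$g_{\beta,s}$ on $\cM$. Therefore $\omega(c)>0$.
\end{proof}

\begin{proof}[Proof that \textup{(c)} implies \textup{(a)} in Theorem~\ref{thm:main}]
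Let $A=[p_*]P^{n-r}$. It is supported on source words of length $n$. By (Z3)
there is $L_0$ such that $Z_{n,L_0}$ is interior to $\cone(A)$ for all $n>r$.
By (Z2) we can choose $k_0\ge1$, independent of $n$, so that
\[
T=U\sum_{j+l\le n-k_0}P^jQ^l
\]
is supported in $Z_{n,L_0}$. Let $\cN$ consist of representatives of the rays
of $U^{k_0}$ and their inverses. Again by (Z2), choose $k$, independent of
$n$, so that $\cN\cdot\supp P^{n-k}\subset Z_{n,L_0}$.

The support of $T$ is connected by steps in $\cN$, since we can remove one
factor at a time until we reach $\one$. Every source or target word of length
$n$ is one step from $\supp T$. Hence $T$, $P^n+T$, and $Q^n+T$ are
admissible.

Take any sufficiently large $n$. By Proposition~\ref{prop:reserve} there is a
positive multiple $E$ of $P^{n-k}$ such that
$u=D_n+\sigma(E)\succeq\varepsilon\sigma(A)$.
Proposition~\ref{prop:pos} with $H=T$ and $c=D_n$ gives
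$T^N(D_n-\delta u)\succeq0$. By \eqref{eq:eigen},
$g_{\beta,s}(D_n)\ge\delta g_{\beta,s}(u)$ for all $\beta$ and $s$. So
\[
c'=D_n-\tfrac\delta2u=\bigl(1-\tfrac\delta2\bigr)u-\sigma(E)
\]
also satisfies the hypotheses of Proposition~\ref{prop:pos}. Consequently,
\begin{equation}
\text{for every admissible $H$ there is $N$ with }H^Nc'\succeq0.
\label{eq:catalyst}
\end{equation}

We now perturb $P^n$ and $Q^n$ to make them admissible. Expand each point of
$T$ as a nonnegative combination of the source words in $\supp A$. This gives
$A'\in\cA_+$, supported in $\supp A$, with $A'\succeq T$. By (Z3) and (Z4),
for large $n$ some target word $q$ of length $n$ is interior to
$\cone(P^{n-k_0})\subset\cone(T)$. Hence $q=\|T'\|$ for some $T'\in\cA_+$ with
the same support as $T$. For small $\eta>0$ put
\[
P'=P^n-\eta(A'-T),\qquad Q'=Q^n+\eta(T'-[q]).
\]
These are experiments with the same supports as $P^n+T$ and $Q^n+T$, so they
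are admissible. Moreover $P^n\succeq P'$ and $Q'\succeq Q^n$. The element
$A'-T+T'-[q]$ has total zero and is supported in $\cone(A)$. By
Lemma~\ref{lem:dual}(iii) it is dominated by a multiple of $u$. So
$P'-Q'\succeq c'$ if $\eta$ is small enough.

By \eqref{eq:catalyst} there is $N$ with $(P')^N(P'-Q')\succeq0$ and
$(Q')^N(P'-Q')\succeq0$. For $j\ge2N$, every term of
\[
(P')^j-(Q')^j=\sum_{l=0}^{j-1}(P')^l(Q')^{j-1-l}(P'-Q')
\]
is therefore $\succeq0$. Hence $P^{nj}\succeq(P')^j\succeq(Q')^j\succeq Q^{nj}$
for all large $j$.

The same argument applies to $n+1$. The sample sizes at which dominance holds
thus include two coprime integers. They are closed under addition, so they
include all large integers.
\end{proof}

\section{The face inequalities}\label{app:explicit}

\subsection*{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}\textup{(ii)}]
A garbling expresses each target word as a nonnegative combination of source
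words. This gives (C4a).

Let $K$ be a garbling at size $n$. We prove the following by induction along
the construction of the strata.
\begin{quote}
If $y\in(Y')^n$ and $K(x,y)>0$, then $x\in(X')^n$ and $p_x/q_y$ is constant
on the blocks of $\pi$.
\end{quote}
This is trivial for the first stratum. Assume it for $(X',Y',\pi)$, fix
$y\in(Y')^n$, and let $\theta$ be an $i$-score. The numbers
$\mu_j(x)=K(x,y)(p_x/q_y)_j$ form a probability distribution for each state
$j$. On their common support, the terms $\xi_{jk}$ of $\theta(p_x/q_y)$
vanish. Hence
\begin{equation}
\sum_x\mu_i(x)\,\theta(p_x/q_y)=\sum_jt_j\KL(\mu_i\|\mu_j)\ge0.
\label{eq:forcing}
\end{equation}
If $y\in(Y'')^n$, then $\theta(p_x/q_y)\le0$ for every $x\in(X')^n$, with
equality only for $x\in(X'')^n$. So \eqref{eq:forcing} forces $x\in(X'')^n$ on
the support, and $\mu_i=\mu_j$ whenever $t_j>0$. This completes the induction.

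Jensen's inequality and \eqref{eq:forcing} give
\[
\sum_{x\in(X')^n}K(x,y)(p_x)_ie^{\theta(p_x)}\ge(q_y)_ie^{\theta(q_y)}
\qquad\text{for }y\in(Y')^n.
\]
Summing over $y$ and taking $n$th roots yields \eqref{eq:faceMGF} with weak
inequality. If equality holds, then $K$ sends all of $(X')^n$ into $(Y')^n$.
No other source word enters $(Y')^n$, so $P_j(X')^n=Q_j(Y')^n$ for all $j$.
For a boundary stratum $Y'\ne Y$ by \eqref{eq:proper}, and we have found a
common event.
\end{proof}

\subsection*{Sufficiency}

Assume (C1)--(C3), (C4a), and (C4b). We verify (C4). Applying
\eqref{eq:faceMGF} to large multiples of a score shows that, on each boundary
stratum,
\begin{equation}
\max_{y\in Y'}\theta(q_y)\le\max_{x\in X'}\theta(p_x).
\label{eq:tropical}
\end{equation}

\begin{lemma}[Uniform gap]\label{lem:gap}
There is $\delta>0$ such that the left side of \eqref{eq:faceMGF} is always at
least $e^\delta$ times the right side.
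\end{lemma}

\begin{proof}
Fix a boundary stratum and a state $i$. Record the values of $\theta+\lambda$
on $X'\sqcup Y'$, where $\theta$ is an $i$-score and $\lambda\in\R$. These
vectors form a polyhedral cone $\Theta$, the sum of finitely many rays and a
linear subspace.

Take a sequence in $\Theta$ along which the ratio of the right side to the
left side tends to its supremum. Normalize the maximum over $X'$ to zero. By
\eqref{eq:tropical} we may assume that each coordinate converges in
$[-\infty,0]$. Let $F$ be the set of coordinates with a finite limit. It meets
$X'$. If it misses $Y'$, the supremum is zero.

Suppose that $F$ meets $Y'$. The projection of $\Theta$ to $\R^F$ is closed,
so the limits on $F$ are the values of some $\theta'+\lambda'$. Moreover,
$\Theta$ contains vectors that stay bounded on $F$ and tend to $-\infty$ off
$F$. The corresponding linear program is unbounded, so $\Theta$ contains a
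vector that is zero on $F$ and negative off $F$. Its score produces a boundary
stratum $(F\cap X',F\cap Y',\pi')$. Since $\pi'$ is coarser than $\pi$, the
function $\theta'$ is an $i$-score for $\pi'$. The supremum is the ratio for
$\theta'$ on this stratum, which is less than one by (C4b). There are finitely
many strata and states.
\end{proof}

Define
\[
\cost_n(z)=\min\Bigl\{t:z=\sum_{x\in X^n}k_xp_x\text{ with }0\le k_x\le t\Bigr\},
\]
with value $\infty$ outside $\cone(P^n)$. Then
$\cost_{n+n'}(zz')\le\cost_n(z)\cost_{n'}(z')$. Let $\Ent$ denote Shannon
entropy.

\begin{lemma}[Cost of a tied type]\label{lem:type}
Let $\tau$ be a rational distribution supported on a tied face, and let
$\bar q=\prod_yq_y^{\tau_y}$. For all large multiples $m$ of a suitable
integer,
\[
\cost_m(\bar q^{\,m})\le e^{-m(\Ent(\tau)+\delta/2)}.
\]
\end{lemma}

\begin{proof}
Among the boundary strata with $\supp\tau\subset Y'$, choose one whose
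partition has the fewest blocks. For a distribution $\rho$ on $X'$ put
$v(\rho)=\prod_xp_x^{\rho_x}/\bar q$.

Let $\Xi$ be the vector space of scores \eqref{eq:score} with all $t_j=0$. Let
$\Sigma$ be the set of $\rho$ with $\sum_x\rho_x\xi(p_x)=\xi(\bar q)$ for all
$\xi\in\Xi$. The within-block ratios of $\bar q$ and of the $p_x$ span a
finite-dimensional $\mathbb Q$-subspace of the multiplicative group
$(0,\infty)$. Homomorphisms to $\R$ are $\mathbb Q$-linear and can be
prescribed freely on a basis. So $\Sigma$ is a polytope defined by rational
equations, and its rational points are dense in it. For $\rho\in\Sigma$, the
vector $v(\rho)$ is constant on blocks, as one sees by taking the $\xi_{jk}$ to
be multiples of the logarithm.

Fix a block $J$ and a state $i\in J$. Consider
\[
\Psi(\rho,\theta)=\Ent(\rho)+\sum_x\rho_x\bigl(\log P_i(x)+\theta(p_x)\bigr)-\theta(\bar q).
\]
It is concave and continuous in $\rho$ on a simplex, and affine in $\theta$ on
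the convex cone of $i$-scores. The minimax theorem, Lemma~\ref{lem:gap}, and
the Gibbs variational inequality give
\begin{align*}
\max_\rho\inf_\theta\Psi
&=\inf_\theta\Bigl[\log\sum_{x\in X'}P_i(x)e^{\theta(p_x)}-\theta(\bar q)\Bigr]\\
&\ge\delta+\inf_\theta\Bigl[\log\sum_{y\in Y'}Q_i(y)e^{\theta(q_y)}-\theta(\bar q)\Bigr]
\ \ge\ \delta+\Ent(\tau)+\log\bar q_i .
\end{align*}
Here $\theta(\bar q)=\sum_y\tau_y\theta(q_y)$ because $\tau$ is rational. The
infimum of $\Psi$ over $\theta$ is $-\infty$ unless $\rho\in\Sigma$ and
$v_i(\rho)\ge v_j(\rho)$ for all $j$. In that case it equals
$\Ent(\rho)+\log v_i(\rho)+\log\bar q_i$. Hence some $\rho\in\Sigma$ satisfies
\begin{equation}
v_i(\rho)\ge v_j(\rho)\quad\text{for all }j,\qquad
\Ent(\rho)+\log v_i(\rho)\ge\Ent(\tau)+\delta.
\label{eq:goodtype}
\end{equation}

Next, some $\rho'\in\Sigma$ has $v_i(\rho')>v_j(\rho')$ for all $j\notin J$.
This is vacuous if $J=I$. If it fails, linear programming duality gives a
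distribution $w$ on $I\setminus J$ and $\xi\in\Xi$ such that
\[
\theta(z)=\sum_{j\notin J}w_j\log(z_i/z_j)+\xi(z)
\]
satisfies $\theta(p_x)\le\theta(\bar q)$ for all $x\in X'$. By
\eqref{eq:tropical}, every $y\in\supp\tau$ then has
$\theta(q_y)=\max_{x\in X'}\theta(p_x)$. This produces a boundary stratum that
contains $\supp\tau$ and has fewer blocks, a contradiction.

Mix the distribution in \eqref{eq:goodtype} with a little of $\rho'$, and
approximate by a rational point of $\Sigma$. We obtain $\rho^J$ such that
$v^J=v(\rho^J)$ takes its largest value $\lambda_J$ exactly on $J$, and
\[
\Ent(\rho^J)+\log\lambda_J\ge\Ent(\tau)+\tfrac34\delta.
\]
As $m\to\infty$, the vector $(v^J/\lambda_J)^m$ tends to the indicator of $J$.
All these vectors are constant on blocks. So for large $m$ we can write
$\one=\sum_Jb_J(v^J/\lambda_J)^m$ with $0\le b_J\le2$. Equivalently,
\[
\bar q^{\,m}=\sum_Jb_J\lambda_J^{-m}\prod_xp_x^{m\rho^J_x}.
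\]
Let $m$ be a multiple of all denominators. There are at least
$(m+1)^{-|X|}e^{m\Ent(\rho^J)}$ source words of type $\rho^J$. Spreading the
$J$th coefficient evenly over them gives
\[
\cost_m(\bar q^{\,m})\le2d(m+1)^{|X|}e^{-m(\Ent(\tau)+3\delta/4)},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}\textup{(i)}]
First, every sufficiently long target word has finite cost. Let (C4a) hold for
all $n\ge N$, and let $y$ be the most frequent letter of a long word. Group
each occurrence of a letter that appears fewer than $N$ times with $N-1$
copies of $y$. What remains is a product of powers of single letters, each
with exponent at least $N$. Every factor has finite cost by (C4a). Cutting a
long word into pieces of bounded length now gives a constant $C\ge1$ such that
\begin{equation}
\cost_l(q_y)\le C^l\qquad\text{for all large $l$ and all }y\in Y^l.
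\label{eq:crude}
\end{equation}

Fix $L$ and a small $\eta>0$. Choose finitely many rational distributions
$\tau$, each supported on a tied face, so that every distribution on a tied
face is at least $(1-\eta)\tau$ for one of them. Let $m$ satisfy
Lemma~\ref{lem:type} for all of them.

For large $n$, the type $\hat\tau$ of a word $y\in B_{n,L}$ satisfies
$\hat\tau\ge(1-2\eta)\tau$ for one of these $\tau$. The word therefore splits
into $\lfloor(1-2\eta)n/m\rfloor$ groups of length $m$ and type $\tau$, and a
remainder of length between $2\eta n$ and $3\eta n$. By Lemma~\ref{lem:type}
and \eqref{eq:crude},
\[
\cost_n(q_y)\le C^{3\eta n}\exp\bigl(-(1-3\eta)n(\Ent(\tau)+\delta/2)\bigr).
\]
There are at most $e^{n\Ent(\hat\tau)}$ words of type $\hat\tau$, and at most
$(n+1)^{|Y|}$ types. Also $\Ent(\hat\tau)-\Ent(\tau)\to0$ uniformly as
$\eta\to0$. For small enough $\eta$ it follows that
$\sum_{y\in B_{n,L}}\cost_n(q_y)\to0$.

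Once this sum is at most one, the minimizing coefficients form a matrix $K$ as
in (C4). Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{The one-parameter family}\label{app:family}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $v(t)=(1,t,\ldots,t^{d-1})$, so that $v(1)=\one$. For $t\in[2,3]$ put
\[
A=[v(1/t)]+\sum_{j=1}^{d-1}[v(2^j)],\qquad a=\|A\|,
\]
and, for a small $\eta>0$ independent of $t$,
\begin{equation}
\widetilde P=[\one]+A,\qquad\widetilde Q=(1+\eta)[\one]+[a-\eta\one].
\label{eq:family}
\end{equation}
Both have total $a+\one$. Dividing all vectors coordinatewise by this total
gives the experiments $P^{(t)}$ and $Q^{(t)}$. A common rescaling affects none
of our conditions, so we work with \eqref{eq:family}. Let $y_1$ be the target
signal proportional to $\one$.

\emph{Hull inclusion and genericity.} The $d$ vectors in $A$ form a basis, by
the Vandermonde determinant. Choose $\eta_0>0$ so that $a-\eta\one$ is
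interior to $\cone(A)$ for all $t\in[2,3]$ and $0\le\eta\le\eta_0$. Both target
vectors then lie in the source cone. Taking products gives hull inclusion at
every sample size, and in particular (C4a).

Write $h_A=h_{\supp A}$. The numbers $\beta(v(1/t))$ and $\beta(v(2))$ have
opposite signs or both vanish. Hence $h_A(\beta)\ge0=\beta(\one)$, with strict
inequality when $\beta(z)=\log(z_i/z_j)$. The set
$\{z:\beta(z)\le h_A(\beta)\}$ is a convex cone that contains $\supp A$. So the
interior points $a-\eta\one$ satisfy $\beta(a-\eta\one)<h_A(\beta)$. This
proves pairwise genericity. It also shows that every boundary stratum has
$Y'=\{y_1\}$.

\emph{The three conditions.} We have
$\widetilde P-\widetilde Q=\sigma(A)-b_\eta$, where
$b_\eta=\eta[\one]+[a-\eta\one]-[a]$. Convexity gives
$g_{\beta,s}(b_\eta)\le(\eta/\eta_0)g_{\beta,s}(b_{\eta_0})$. It is enough to
treat $s\ge-1+1/d$, because an inequality in (C2) can be based at the state
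with the largest exponent. By \eqref{eq:jensen}, the ratio
\[
g_{\beta,s}(b_{\eta_0})\big/g_{\beta,s}(\sigma(A))
\]
is a continuous function of $(t,\beta,s)$.

For $s>0$ it equals $f_s(b_{\eta_0})/f_s(\sigma(A))$, with
$f_s(z)=z_ie^{s\beta(z)}$. We have
$f_s(A)\ge3^{1-d}e^{sh_A(\beta)}\ge3^{1-d}f_s(\one)$. Moreover $f_s(a)$ and
$f_s(a-\eta_0\one)$ are $o(f_s(A))$ as $s\to\infty$, uniformly in $t$ and
$\beta$. So the ratio is bounded on the whole parameter range. Hence
(C1)--(C3) hold for all $t\in[2,3]$ once $\eta$ is small. Fix such an $\eta$
with $\eta<3^{1-d}$.

\emph{Rational exponents.} Suppose $\log_2t$ is rational. Every score satisfies
\[
\theta(\one)=0,\qquad\theta(v(2^j))=j\,\theta(v(2)),\qquad
\theta(v(1/t))=-(\log_2t)\,\theta(v(2)).
\]
Its maximum over the source is therefore positive unless it vanishes on the
whole source. By induction, every boundary stratum has $X'=X$. One of
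$\theta(v(2))$ and $\theta(v(1/t))$ is nonnegative, so the left side of
\eqref{eq:faceMGF} is at least $1+3^{1-d}$. The right side is $1+\eta$. Thus
(C4b) holds, and Theorem~\ref{thm:explicit}(i) gives large-sample dominance.

\emph{Irrational exponents.} The direction
$\beta(z)=\frac12\log(z_1/z_0)+\frac12\log(z_1/z_2)$ vanishes on every
$v(\cdot)$. It produces a boundary stratum $(X,\{y_1\},\pi)$ in which states
$0,1,2$ share a block. If $\log_2t$ is irrational, then for each $\lambda>0$
there is a homomorphism $\xi$ with $\xi(2)=\xi(1/t)=-\lambda$. Take $i=0$ and
$\theta(z)=\xi(z_1/z_0)$. The left side of \eqref{eq:faceMGF} is at most
$1+de^{-\lambda}$, which is less than $1+\eta$ for large $\lambda$. By
Theorem~\ref{thm:explicit}(ii), dominance fails at every sample size.
\end{proof}

\section{Scope}

All results concern finitely many states, finitely many signals, and strictly
positive probabilities. Theorem~\ref{thm:main} covers every such pair that
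satisfies (C1)--(C3). For pairs with a common event, Theorem~\ref{thm:explicit}
gives a sufficient condition and necessary weak inequalities, and the exact
criterion is (C4). Conditions (C4) and (C4a) still refer to large sample
sizes. We do not claim an algorithm for deciding them, or a bound on the
sample size at which dominance begins.

\section*{References}
\begingroup
\small
\raggedright
\begin{itemize}
\item Balsubramani (2026), ``All You Need Is Log,'' \url{https://arxiv.org/abs/2606.27349}.
\item Blackwell (1953), ``Equivalent Comparisons of Experiments,'' \textit{Annals of Mathematical Statistics}, \url{https://doi.org/10.1214/aoms/1177729032}.
\item Burgdorf, Scheiderer, and Schweighofer (2012), ``Pure States, Nonnegative Polynomials and Sums of Squares,'' \textit{Commentarii Mathematici Helvetici}, \url{https://arxiv.org/abs/0905.4161}.
\item Effros, Handelman, and Shen (1980), ``Dimension Groups and Their Affine Representations,'' \textit{American Journal of Mathematics}.
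\item Farooq, Fritz, Haapasalo, and Tomamichel (2024), ``Matrix Majorization in Large Samples,'' \textit{IEEE Transactions on Information Theory}, \url{https://arxiv.org/abs/2301.07353}.
\item Haapasalo (2026), ``Multivariate Majorization of Continuous Statistical Experiments,'' \url{https://arxiv.org/abs/2606.31296}.
\item Handelman (1985), ``Positive Polynomials and Product Type Actions of Compact Groups,'' \textit{Memoirs of the American Mathematical Society}.
\item Handelman (1986), ``Deciding Eventual Positivity of Polynomials,'' \textit{Ergodic Theory and Dynamical Systems}.
\item Liu (2026), ``Blackwell Boundaries,'' \url{https://arxiv.org/abs/2609.35062}.
\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again,'' \textit{Econometrica}, \url{https://doi.org/10.3982/ECTA17548}.
\item Verhagen, Tomamichel, and Haapasalo (2024), ``Matrix Majorization in Large Samples with Varying Support Restrictions,'' \url{https://arxiv.org/abs/2407.16581}.
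\end{itemize}
\endgroup

\end{document}
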